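# Geometric Separation by Averaging along Tangent Lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** An image containing both point and curve singularities has two natural layers, and one would like to recover them from their sum. Donoho and Kutyniok showed that $\ell_1$ minimization does so asymptotically at fine scales, with either a radial wavelet-curvelet or an orthonormal wavelet-shearlet dictionary. We give one short, self-contained proof for both dictionaries, with band-limited frames and filters that are smooth in frequency. It applies to finitely many points and any closed regular $C^2$ curve. For $C^3$ curves it gives relative error $O(2^{-j/2})$ at scale $j$. The main step compares the curve with its tangent lines, along which misaligned frame elements have vanishing averages. Taylor's formula then suffices: no Fourier integral operators, stationary phase estimates or sparsity equivalence are needed.

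## 1. Introduction

Stars and filaments overlap in astronomical data, as do spines and dendrites in images of neurons. A successful way to pull such features apart is to assign a frame to each feature type and minimize the total $\ell_1$ norm of the coefficients [15]. The method descends from basis pursuit [3] and its analysis by mutual coherence [6].

### 1.1 Earlier Proofs of Separation

Donoho and Kutyniok justified the method in a continuum model [7, Theorems 1 and 3]. Their proof [8] reduces the question to estimates for clusters of coefficients near the wavefront sets of the two layers. It establishes the curve estimates for a straight segment and transports them by diffeomorphisms, using the sparsity of Fourier integral operators in curvelet frames [1]. The shearlet theorem requires a further transfer by sparsity equivalence [7, 13]. Do and Goeßmann [5] treat more general frames. They work with a segment and refer to [8] for the bending step.

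The closest earlier simplification is due to Guo and Labate. After treating piecewise linear singularities in three dimensions [11], they gave an argument for curved singularities that also simplifies the planar case [12]. By their description, it avoids Fourier integral operators and draws on their techniques for the shearlet analysis of curved edges.

We keep the cluster strategy of Donoho and Kutyniok and reprove their abstract inequality in a few lines. The saving is in the estimates. We never determine the decay of an individual coefficient of the curve, or the off-diagonal decay of a cross-Grammian. We sum over all translations first, and a single pointwise bound then controls every sum over directional elements.

Vanishing moments along lines and comparison of an edge with its tangent are familiar from approximation theory [4, 14]. Here an exact averaging identity, (5) below, turns them directly into the required $\ell_1$ estimate.

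### 1.2 The Model Problem

As in [7], the signal is $f=\mathcal P+\mathcal C$, where
$$
\mathcal P=\sum_{i=1}^{P}|x-x_i|^{-3/2}\quad(P\ge1),\qquad \mathcal C=\int_0^1\delta_{\tau(t)}\,dt .
$$
The regularity of $\tau$ is left implicit in [7], and the proof in [8] is for smooth curves. We assume only that $\tau:\mathbb R\to\mathbb R^2$ is $1$-periodic and $C^2$, with $\tau'\ne0$ everywhere. The curve may cross itself, contain segments, and pass through the $x_i$. Let $\omega$ be the modulus of continuity of $\tau''$, so that $\omega(\lambda d)\le(1+\lambda)\omega(d)$.

The subband filters are given by $\hat F_j(\xi)=w(2^{-j}\xi)$, where $w$ is any nonzero function in $C_c^\infty(\mathbb R^2\setminus\{0\})$. This allows smooth windows on both circular and square coronae. We write
$$
f_j=F_j*f=\mathcal P_j+\mathcal C_j .
$$

### 1.3 A Common Form for the Two Dictionaries

Let $\Phi_1$ be the wavelet frame and $\Phi_2$ the directional frame, both tight in $L^2(\mathbb R^2)$ with frame bound $1$. The *spectrum* of a function is the support of its Fourier transform. Each frame consists of coarse elements, with spectra in a fixed ball, and elements of scales $m\ge m_0$.

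The wavelets of scale $m$ are
$$
\psi(x)=2^m g(2^mx-k),\qquad k\in\mathbb Z^2,
$$
where $g$ belongs to a finite set and $\hat g\in C_c^\infty(\mathbb R^2\setminus\{0\})$. Radial wavelets have one generator, and separable Meyer wavelets have three.

The directional elements of scale $m$ are
$$
\gamma_{A,k}(x)=2^{3m/4}g_A(Ax-k),\qquad k\in\mathbb Z^2,
$$
with one matrix $A$ for each orientation. In the spirit of [9], we use only the following properties, with constants independent of $m$ and $A$.

- **(D1)** The rows of $A$ satisfy $|a_1|\asymp2^m$ and $|a_2|\lesssim2^{m/2}$, and $|\det A|\asymp2^{3m/2}$.
- **(D2)** Each $\hat g_A$ is supported in $\{|\zeta_1|\asymp1,\ |\zeta_2|\lesssim1\}$, and its derivatives of each order $n\ge 0$ are uniformly bounded.
- **(D3)** An arc of the unit circle of length $2^{-m/2}$ contains $e_A=a_1/|a_1|$ for only $O(1)$ matrices $A$ of scale $m$.

These properties can be read off from the definitions. Rounding $m/2$, or inserting fixed constants in the lattices and normalizations, does not affect them. Let $W$ and $V$ be the usual smooth radial and angular windows, and put $\sigma=2^{-m/2}$.

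*Curvelets* [2, 8] have $A=\operatorname{diag}(2^m,2^{m/2})R_{-\alpha}$, with rotation angles $\alpha$ spaced $\asymp\sigma$ apart, and
$$
\hat g_A(\zeta)=W\Big(\sqrt{\zeta_1^2+\sigma^2\zeta_2^2}\Big)\,V\big(\sigma^{-1}\arctan(\sigma\zeta_2/\zeta_1)\big).
$$
For $\zeta_1\neq0$ this is jointly smooth in $(\sigma,\zeta)$ up to $\sigma=0$, which gives the uniform bounds.

*Shearlets* [13] have rows $a_1=(2^m,\ell2^{m/2})$ and $a_2=(0,2^{m/2})$, with $|\ell|\le\lceil2^{m/2}\rceil$, and $\hat g_A(\zeta)=W(\zeta_1)V(\zeta_2/\zeta_1)$. The coordinates are interchanged in the second cone. In the smooth tight frame of [10], $m$ is even, $W(\zeta_1)$ becomes a smooth corona window evaluated at $2^{-m}A^T\zeta$, and the diagonal elements of the two cones are glued. Gluing replaces $z=\zeta_2/\zeta_1$ by $-z/(1\pm\sigma z)$ on one side of $z=0$. All derivatives of $V$ of positive order vanish at $0$, so (D2) persists. As in [10, 13], the elements are not cut off sharply along the diagonals.

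### 1.4 Outline

Section 2 proves the abstract separation inequality. Section 3 chooses the clusters, estimates them, and deduces the theorem for both dictionaries.

## 2. Abstract Component Separation

The definition and the proposition in this section are due to Donoho and Kutyniok [7, 8].

### 2.1 Cluster Coherence

**Definition 1.** For frames $\Phi=(\phi_i)$ and $\Psi=(\psi_l)$ and a set $\mathcal S$ of indices of $\Phi$, put
$$
\mu_c(\mathcal S;\Phi,\Psi)=\sup_l\sum_{i\in\mathcal S}|\langle\phi_i,\psi_l\rangle|.
$$

### 2.2 The $\ell_1$ Error Bound

Write $\Phi^Tu$ for the coefficient sequence of $u$. Given $u\in L^2$, consider
$$
\text{(SEP)}\qquad \min\ \|\Phi_1^Tu_1\|_1+\|\Phi_2^Tu_2\|_1\quad\text{subject to}\quad u_1+u_2=u .
$$

**Proposition 1.** *Let $u=u_1^0+u_2^0$. Let $\mathcal S_1,\mathcal S_2$ be finite index sets such that $\mu_c(\mathcal S_1;\Phi_1,\Phi_2)$ and $\mu_c(\mathcal S_2;\Phi_2,\Phi_1)$ are at most $1/4$, and*
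$$
\delta:=\|1_{\mathcal S_1^c}\Phi_1^Tu_1^0\|_1+\|1_{\mathcal S_2^c}\Phi_2^Tu_2^0\|_1<\infty .
$$
*Then* (SEP) *has a solution, and every solution satisfies $\|u_1^\star-u_1^0\|_2=\|u_2^\star-u_2^0\|_2\le4\delta$.*

*Proof.* The pair $(u_1^0,u_2^0)$ has finite cost. A minimizing sequence is bounded in $L^2$, and any weak limit point is a minimizer by Fatou's lemma.

Put $h=u_1^\star-u_1^0=u_2^0-u_2^\star$. Let $\mathcal S=\mathcal S_1\sqcup\mathcal S_2$, $a=(\Phi_1^Tu_1^0,\Phi_2^Tu_2^0)$ and $v=(\Phi_1^Th,-\Phi_2^Th)$. Minimality gives $\|a+v\|_1\le\|a\|_1$, so $v\in\ell_1$. The triangle inequality, applied on $\mathcal S$ and off $\mathcal S$, gives
$$
0\ge\|a+v\|_1-\|a\|_1\ge\|v\|_1-2\|1_{\mathcal S}v\|_1-2\delta .
$$
Expanding $h$ in $\Phi_2$ shows that $\|1_{\mathcal S_1}\Phi_1^Th\|_1\le\frac14\|\Phi_2^Th\|_1$, and the same holds with the frames interchanged. Thus $\|1_{\mathcal S}v\|_1\le\frac14\|v\|_1$, and $\|h\|_2=\|\Phi_1^Th\|_2\le\|v\|_1\le4\delta$. ∎

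## 3. Separation of Points and Curves

### 3.1 Frame Elements in One Subband

From now on $N=2^j$ and $j$ is large. Implied constants may depend on the frames, the filter, the points and the curve, but not on $j$.

Call a frame element *active* if its spectrum meets that of $F_j$. Inactive elements are orthogonal to $\mathcal P_j$ and $\mathcal C_j$. Active elements have scale $j+O(1)$, and so does any element whose spectrum meets that of an active one. Only these scales enter the coherences below. At these scales,
$$
\|\psi\|_1\lesssim N^{-1},\qquad|\langle\psi,\gamma\rangle|\lesssim\|\hat\psi\|_\infty\|\hat\gamma\|_1\lesssim N^{-1/4}.\tag{1}
$$

Let $\mathcal A$ be the family of matrices of the active directional elements, and let $b_{A,k}=A^{-1}k$. We need three immediate consequences of (D1)–(D3).

First, every frequency in the spectrum of $\gamma_{A,k}$ has the form $\zeta_1a_1+\zeta_2a_2$ with $\zeta\in\operatorname{supp}\hat g_A$. Hence it satisfies
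$$
\xi=\rho\,e_A+O(N^{1/2}),\qquad|\rho|\asymp N.\tag{2}
$$

Second, (D3) gives $\#\mathcal A\lesssim N^{1/2}$. Since $|\tau'|$ is bounded below, it also gives
$$
\#\{A\in\mathcal A:|e_A\cdot\tau'(t)|\le s\}\lesssim sN^{1/2}\qquad(s\ge N^{-1/2}).\tag{3}
$$

Third, $\|A\|\lesssim N$ and $\|A^{-1}\|=\|A\|/|\det A|\lesssim N^{-1/2}$, so $N^{1/2}|x-b_{A,k}|\lesssim|Ax-k|$. The $g_A$ are bounded in the Schwartz space. Therefore, uniformly in $x$ and $A$,
$$
\sum_k\big(1+N^{1/2}|x-b_{A,k}|\big)^5\,|\nabla^n\gamma_{A,k}(x)|\lesssim N^{3/4+n}\qquad(n=0,1,2).\tag{4}
$$

Let $\gamma^\sharp_{A,k}$ be the filtered element, with Fourier transform $\overline{w(\xi/N)}\,\hat\gamma_{A,k}(\xi)$. Filtering multiplies $\hat g_A(\zeta)$ by $\overline{w(A^T\zeta/N)}$, which preserves (D2) because $\|A\|\lesssim N$. So (2) and (4) hold for $\gamma^\sharp_{A,k}$ as well.

### 3.2 The Point Cluster

Let $\mathcal S_1$ index the active wavelets $2^mg(2^mx-k)$ with $|2^mx_i-k|\le N^{1/10}$ for some $i$.

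**Lemma 1.** *We have*
$$
\mu_c(\mathcal S_1;\Phi_1,\Phi_2)\lesssim N^{-1/20},\qquad\|1_{\mathcal S_1^c}\Phi_1^T\mathcal P_j\|_1\lesssim1,\qquad\|\mathcal P_j\|_2\asymp N^{1/2}.
$$

*Proof.* The first bound follows from (1) and $\#\mathcal S_1\lesssim N^{1/5}$.

By homogeneity, $\mathcal P_j(x)=N^{3/2}\sum_ip(N(x-x_i))$, where $\hat p(\xi)=c\,w(\xi)|\xi|^{-1/2}$ with $c\ne0$. Thus $p$ is a nonzero Schwartz function. A convolution of Schwartz functions is Schwartz, so every active wavelet satisfies
$$
|\langle\mathcal P_j,\psi\rangle|\lesssim N^{1/2}\sum_i(1+|2^mx_i-k|)^{-7}.
$$
The sum outside $\mathcal S_1$ is therefore $\lesssim N^{1/2}(N^{1/10})^{-5}=1$.

Finally, $N^{-1}\|\mathcal P_j\|_2^2=\sum_{i,l}\langle p(\cdot-Nx_i),p(\cdot-Nx_l)\rangle$. The terms with $x_i=x_l$ equal $\|p\|_2^2$, and the others tend to zero. ∎

### 3.3 The Curve Cluster

Put $r=\varepsilon N^{-1/4}$, with $\varepsilon>0$ to be chosen, and define
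$$
\mathcal S_2=\big\{(A,k)\in\mathcal A\times\mathbb Z^2:\ |b_{A,k}-\tau(t)|\le r\ \text{ and }\ |e_A\cdot\tau'(t)|\le r\ \text{ for some }t\big\}.
$$
This finite set indexes the elements that lie near the curve and are roughly aligned with it.

**Lemma 2.** *If $\varepsilon$ is small enough, then $\mu_c(\mathcal S_2;\Phi_2,\Phi_1)\le1/4$ for all large $j$.*

*Proof.* In this proof the implied constants are independent of $\varepsilon$, and $j$ is so large that $r\ge N^{-1/2}$. By the first bound in (1),
$$
\mu_c(\mathcal S_2;\Phi_2,\Phi_1)\lesssim N^{-1}\sup_x\sum_{\mathcal S_2}|\gamma_{A,k}(x)|.
$$
Fix $x$. By (4), the terms with $|b_{A,k}-x|>r$ sum to $\lesssim\#\mathcal A\cdot N^{3/4}(N^{1/2}r)^{-5}\lesssim\varepsilon^{-5}$.

For each remaining term there is a $t$ with $|\tau(t)-x|\le2r$ and $|e_A\cdot\tau'(t)|\le r$. Since $\tau'\ne0$, we can split $[0,1]$ into finitely many fixed intervals on each of which $|\tau(t)-\tau(t')|\gtrsim|t-t'|$. Within one interval, the parameters $t$ just described lie within $O(r)$ of a single $t_0$. Hence $|e_A\cdot\tau'(t_0)|\lesssim r$.

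By (3), only $O(rN^{1/2})$ matrices $A$ occur, and by (4) each contributes $O(N^{3/4})$. Altogether $\mu_c\lesssim\varepsilon+\varepsilon^{-5}N^{-1}$. ∎

Fix such an $\varepsilon$. Constants may now depend on it.

### 3.4 Averaging along Tangent Lines

**Lemma 3.** $\ \|1_{\mathcal S_2^c}\Phi_2^T\mathcal C_j\|_1\lesssim1+N^{1/2}\omega(N^{-3/4})$.

*Proof.* Since $rN^{1/2}\to\infty$, (2) yields a constant $c_0>0$ with the following property for large $j$: if $|e_A\cdot\tau'(t)|>r$, then
$$
|\xi\cdot\tau'(t)|\ge c_0N|e_A\cdot\tau'(t)|\quad\text{on the spectrum of }\gamma^\sharp_{A,k}.
$$
Fix a Schwartz function $\varphi$ on $\mathbb R$ with $\int\varphi=1$ and $\operatorname{supp}\hat\varphi\subset(-c_0,c_0)$. For $A\in\mathcal A$, define the averaging length
$$
L(t)=L_A(t)=\frac1{N\max(r,\,|e_A\cdot\tau'(t)|)} .
$$
This function is periodic and Lipschitz, with $L\lesssim N^{-3/4}$ and $|L'|\lesssim(Nr^2)^{-1}\lesssim1$.

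For a continuous $1$-periodic function $q$ and any real $s$, the chain rule applied to a primitive of $q$ gives
$$
\int_0^1q(t+sL(t))\,(1+sL'(t))\,dt=\int_{sL(0)}^{1+sL(1)}q(t)\,dt=\int_0^1q(t)\,dt .
$$
Take $q=\gamma^\sharp_{A,k}\circ\tau$ and integrate against $\varphi(s)$. We obtain
$$
\overline{\langle\mathcal C_j,\gamma_{A,k}\rangle}=\int_0^1I_{A,k}(t)\,dt,\qquad
I_{A,k}(t)=\int_{\mathbb R}\gamma^\sharp_{A,k}\big(\tau(t+sL)\big)(1+sL')\,\varphi(s)\,ds,\tag{5}
$$
where $L$ and $L'$ are evaluated at $t$. It suffices to bound the sum of $|I_{A,k}(t)|$ over active $(A,k)\notin\mathcal S_2$, uniformly for almost every $t$. Fix $t$ and split the orientations into two groups.

*Aligned orientations: $|e_A\cdot\tau'(t)|\le r$.* Here $(A,k)\notin\mathcal S_2$ forces $|b_{A,k}-\tau(t)|>r$. The point $y=\tau(t+sL)$ is within $O(|s|N^{-1/2})$ of $\tau(t)$, so
$$
N^{1/4}\lesssim N^{1/2}|b_{A,k}-\tau(t)|\lesssim(1+|s|)\big(1+N^{1/2}|y-b_{A,k}|\big).
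$$
By (4), the sum of $|\gamma^\sharp_{A,k}(y)|$ over these $k$ is $\lesssim(1+|s|)^5N^{-1/2}$. Integrating in $s$ and summing over $O(N^{1/2})$ matrices gives $O(1)$.

*Transversal orientations: $|e_A\cdot\tau'(t)|>r$.* Parametrize the tangent line by $z_s=\tau(t)+sL\tau'(t)$. The functions $s\mapsto\gamma^\sharp_{A,k}(z_s)$ and $s\mapsto\nabla\gamma^\sharp_{A,k}(z_s)$ contain only the frequencies $L\,\xi\cdot\tau'(t)$, all of modulus at least $c_0$. Hence they integrate to zero against any polynomial multiple of $\varphi$.

We may therefore replace $\gamma^\sharp_{A,k}(\tau(t+sL))$ in (5) by
$$
R_k(s)=\gamma^\sharp_{A,k}(z_s+d_s)-\gamma^\sharp_{A,k}(z_s)-\tfrac12s^2L^2\,\tau''(t)\cdot\nabla\gamma^\sharp_{A,k}(z_s),
$$
where $d_s=\tau(t+sL)-z_s$. Taylor's formula for $\tau$ gives
$$
|d_s|\lesssim s^2L^2,\qquad\big|d_s-\tfrac12s^2L^2\tau''(t)\big|\le s^2L^2\omega(|s|L).
$$
Now expand $\gamma^\sharp_{A,k}$ to first order at $z_s$, with integral remainder, and apply (4) with $n=1$ and $n=2$. Since $L\lesssim N^{-3/4}$,
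$$
\begin{aligned}
\sum_k|R_k(s)|&\lesssim N^{7/4}s^2L^2\omega(|s|L)+N^{11/4}s^4L^4\\
&\lesssim(1+|s|)^4\,N^{7/4}L^2\big(\omega(N^{-3/4})+N^{-1/2}\big).
\end{aligned}
$$
To sum over the transversal orientations, group them according to $2^nr<|e_A\cdot\tau'(t)|\le2^{n+1}r$. By (3),
$$
\sum_AL_A(t)^2\lesssim\sum_{n\ge0}\frac{2^nrN^{1/2}}{(2^nrN)^2}\lesssim N^{-5/4}.
$$
After integration in $s$, their total contribution is $\lesssim N^{1/2}\omega(N^{-3/4})+1$. ∎

### 3.5 Separation in Both Dictionaries

**Theorem 1** (ASYMPTOTIC SEPARATION). *Let $\mathcal P$, $\mathcal C$ and the smooth filters $F_j$ be as in Section 1.2, with $\tau$ a closed regular $C^2$ curve. Let $(\Phi_1,\Phi_2)$ be any pair of tight frames as in Section 1.3, in particular radial wavelets and curvelets, or orthonormal Meyer wavelets and shearlets. For all large $j$, problem* (SEP) *with $u=f_j$ has a solution, and every solution $(W_j,C_j)$ satisfies*
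$$
\frac{\|W_j-\mathcal P_j\|_2+\|C_j-\mathcal C_j\|_2}{\|\mathcal P_j\|_2+\|\mathcal C_j\|_2}\lesssim2^{-j/2}+\omega(2^{-3j/4})\longrightarrow0\qquad(j\to\infty).
$$
*If $\tau$ is $C^3$, the ratio is $O(2^{-j/2})$.*

*Proof.* By Lemmas 1 and 2, both cluster coherences are at most $1/4$ for large $j$. By Lemmas 1 and 3, $\delta\lesssim1+N^{1/2}\omega(N^{-3/4})$. Proposition 1 bounds the numerator by $8\delta$, and Lemma 1 shows that the denominator is $\gtrsim N^{1/2}$. If $\tau$ is $C^3$, then $\omega(d)\lesssim d$. ∎

This proves Theorems 1 and 3 of [7]. We add three remarks on the hypotheses.

**Remark 1 (corners and endpoints).** The ratio also tends to zero for any finite union of regular $C^2$ arcs. Take the union of their clusters, and extend each arc from $[0,1]$ to a compactly supported $C^2$ map on $\mathbb R$. The only change is that the identity preceding (5) acquires two boundary integrals, over intervals of lengths $|s|L(0)$ and $|s|L(1)$. By (4), (3) and the same dyadic grouping, they add at most a constant times
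$$
N^{3/4}\sum_A\big(L_A(0)+L_A(1)\big)\lesssim N^{1/4}\log N=o(N^{1/2})
$$
to $\delta$.

**Remark 2 (unglued shearlets).** Suppose the two shearlet cones are superposed without gluing or truncation. The frame operator is then a Fourier multiplier $M(\xi)\asymp1$, and the dual elements have Fourier transforms $\hat\gamma/M$. Tightness of $\Phi_2$ was used only to expand $h$ in Proposition 1. As in [5], one can expand in the dual frame instead. The dual elements have the same spectra and still satisfy (1), so Theorem 1 holds for this system too.

**Remark 3 (some assumption on $\tau$ is necessary).** Let $\tau\equiv x_0$. Add $x_0$ to the points defining $\mathcal S_1$, take $\mathcal S_2=\emptyset$, and apply Proposition 1 to the decomposition $f_j+0$. The computation in Lemma 1 gives $\|C_j\|_2\lesssim N^{1/2}$, whereas $\|\mathcal C_j\|_2\asymp N$. So separation fails.

## 4. Conclusion

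For closed regular $C^2$ curves, separation in both smooth band-limited dictionaries follows from one choice of cluster radius, $r=\varepsilon N^{-1/4}$. Near any point the cluster contains $O(\varepsilon N^{1/4})$ orientations, each of which interacts with a wavelet at strength $O(N^{-1/4})$. This makes the coherence small. The remaining orientations are transversal to the curve there, so their averages along tangent lines vanish. What is left is a Taylor remainder of total size $o(N^{1/2})$, which is negligible compared with $\|\mathcal P_j\|_2$.
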